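# Lost-Sales Inventory Control with Delayed Orders and Non-Stationary, Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online inventory control when orders arrive after a lead time $L$, unmet demand is lost and unobserved, and demand changes over time. For stationary demand, regret of order $\sqrt T$ against the best base-stock policy is known. For changing demand, comparable guarantees are available with backlogging or zero lead time, but the guarantees for lost sales with a positive lead time are weaker. We close this gap. We give a deterministic algorithm with dynamic regret $O(\sqrt{ST})$ over $S$ stationary segments, without knowledge of $S$, and this rate is optimal. The result follows from a bound that allows dependent or adversarial demand and holds against every order sequence whose inventory position has bounded path length. If the largest allowed stock $U$ can be sold in $O(L+1)$ rounds, this bound depends on the lead time only through $U$. For longer sell-out times we determine the minimax regret up to an absolute constant, in all parameters.

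## 1 Introduction

The lost-sales model is a basic example of sequential decision making with delayed effects and partial feedback. In each round a retailer places an order, which arrives $L$ rounds later. Stock left on the shelf incurs a holding cost, and customers who find the shelf empty leave without being counted. The usual benchmark is a *base-stock policy*, which keeps the total stock on hand and in transit at a fixed level in $[0,U]$.

For i.i.d. demand, Agrawal and Jia (2022) compete with the best such policy with regret $\tilde O((L+1)U\sqrt T)$. In practice demand shifts, and the best level shifts with it. Amiri, Sinclair and Udenio (2026) therefore study regret against the best base-stock policy of each round. Their algorithms adapt to unknown changes at the stationary rate when demand is backlogged or $L=0$. For lost sales with $L>0$ they obtain a weaker guarantee, because censoring and delay together restrict which other policies can be evaluated from the data.

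Is this loss unavoidable? We show that it is not, and that no other policy needs to be evaluated. The player needs only one bit per round: whether the shelf is empty. Table 1 summarizes the comparison.

| | Demand | Leading term of the regret |
|---|---|---|
| Agrawal and Jia (2022) | i.i.d. | $\tilde O((L+1)U\sqrt T)$ |
| Amiri et al. (2026) | changing distributions | weaker than the stationary rate |
| Corollary 6 | $S$ i.i.d. segments | $O(U\sqrt{ST})$ |
| Theorem 4 | dependent or adversarial, benchmark of path length $P$ | $O(\sqrt{UPT})$ |

*Table 1: Lost sales with a positive lead time and unit costs, when $U$ units can be sold in $O(L+1)$ rounds. In applications $U$ typically grows with $L$. All rows use the same $U$.*

### 1.1 Our Techniques and Results

Analyses for i.i.d. demand keep a level fixed until its average cost can be estimated. With arbitrary demand there is no steady state to estimate, so we argue on each sample path.

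We divide time into phases. A phase begins with a *bridge period* of $L$ rounds, whose observations are ignored, and ends at the first empty shelf after that. Outside the bridge, we use the newsvendor subgradient as a signal: the holding cost $h$ if stock is left, and minus the lost-sales penalty $p$ otherwise.

Our main lemma shows that these signals linearize the total cost against *every* other order sequence. The delay moves sales across phase boundaries, but the effects entering and leaving a phase cancel, except for a term proportional to how far the two inventory positions move. The problem thus reduces to one-dimensional online linear optimization with a movement cost.

Write $H=L+1+p/h$. Moving the position by one unit costs order $hH$. On the other hand, a phase lasts at least $L+1$ rounds and contains a single negative signal, so gradient descent with step size $\eta$ moves only about $\eta pT/H$ in total. The factors of $H$ cancel. If $U$ units can be sold in expected time $\Lambda$, we obtain regret of order

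$$
\Phi(P)=\min\left\{\sqrt{hp\,(1+\Lambda/H)\,UPT},\ \ \frac{pUT}{H}\right\} \tag{1}
$$

simultaneously for all path lengths $P\ge U$. We prove a matching lower bound for $\Lambda\ge 4H$. We also give a version of the algorithm that needs no knowledge of $\Lambda$.

### 1.2 Related Work

For i.i.d. demand and $L>0$, Huh et al. (2009) obtained regret of order $T^{2/3}$ against base-stock policies. Zhang, Chao and Shi (2020) obtained $\sqrt T$ with a factor exponential in $L$, and Agrawal and Jia (2022) made this factor linear. The sell-out time enters the last bound additively, whereas it enters (1) multiplicatively. Theorem 7 shows that this is necessary for general demand. Lyu, Zhang and Xin (2024) treat capped base-stock policies. Chen et al. (2022) obtain $\tilde O(L+\sqrt T)$ against constant-order policies, and hence against the optimal policy when $L$ is large. All of these results assume stationary demand.

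For $L=0$, gradient descent on censored sales goes back to Huh and Rusmevichientong (2009). Hihat et al. (2023) removed the i.i.d. assumption. Ichikawa, Takemura and Matsuoka (2026) obtained dynamic regret bounds by converting carried-over stock into a movement cost proportional to a sell-out time. Our Lemma 2 is this conversion with a lead time added.

We use several other known ideas. Janakiraman and Roundy (2004) proved that the cost is convex in a constant base-stock level on each sample path. Our signal follows a marginal unit through the system, as does the sample-path derivative of Huh et al. (2009). Pike-Burke et al. (2018) use bridge periods in bandits with delayed anonymous feedback, and they cancel incoming against outgoing feedback so that the delay multiplies only a difference between consecutive arms. Our online learner combines gradient descent (Zinkevich, 2003) over a grid of step sizes (Zhang, Lu and Zhou, 2018), with movement charged to each candidate (Zhao et al., 2023). The new components are the linearization for time-varying positions (Lemma 1), the resulting cancellation of the lead time, and the matching lower bound.

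### 1.3 Organization

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 bounds its regret for known sell-out time, for unknown sell-out time, and for independent demand with changes. Section 5 gives lower bounds and Section 6 concludes. Deferred proofs are in the appendices.

## 2 Problem Definition

The player knows the horizon $T$, the integer lead time $L\ge0$, the costs $h,p>0$ and a bound $U>0$. The system starts empty, and all orders, stocks and sales with index $t\le0$ are zero.

In round $t$ the player orders $q_t\ge0$, the order $q_{t-L}$ arrives, and a demand $d_t\ge0$ occurs. The sales and the leftover stock are

$$
s_t=\min\{B_{t-1}+q_{t-L},\,d_t\},\qquad B_t=B_{t-1}+q_{t-L}-s_t .
$$

The player observes $s_t$ but not $d_t$, and pays $hB_t+p(d_t-s_t)$. The term $pd_t$ cancels in every comparison, so we work with the net cost

$$
C=\sum_{t=1}^T (hB_t-ps_t).
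$$

Let $Y_t=\sum_{j\le t}s_j$ be the cumulative sales. The *position* after ordering is $x_t=\sum_{j\le t}q_j-Y_{t-1}$. These definitions give, for $t\ge1$,

$$
Y_t=\min\{Y_{t-1}+d_t,\ Y_{t-L-1}+x_{t-L}\},\qquad B_t=x_{t-L}+Y_{t-L-1}-Y_t. \tag{2}
$$

Summing the second identity yields

$$
C=h\sum_{t=1}^T x_{t-L}-h\sum_{t=T-L}^{T}Y_t-pY_T. \tag{3}
$$

To *follow targets* $y_t\in[0,U]$ means to order so that $x_t=\max\{y_t,\,x_{t-1}-s_{t-1}\}$. A base-stock policy follows a constant target.

**Regret definition.** For a sequence $z_1,\dots,z_T$, put $z_0=0$ and $V(z)=\sum_{t=1}^T|z_t-z_{t-1}|$. Starred quantities refer to another order sequence run on the same demands. We define

$$
\mathfrak R_T(P)=C-\inf\{C^*:\ x^*_t\le U\text{ for all }t,\ \ V(x^*)\le P\}.
$$

The comparator is chosen in hindsight. By Lemma 2(i) below, taking $P=SU$ covers all policies that use one base-stock level on each of $S$ intervals.

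**Assumption on the demand.** Stock cannot be discarded, so the regret must depend on how long it takes to sell. Set $d_t=U$ for $t>T$ and define the *sell-out time*

$$
\sigma_t=\min\{n\ge1:\ d_t+\dots+d_{t+n-1}\ge U\}.
$$

Let $\mathcal F_t$ be generated by $d_1,\dots,d_t$.

**Assumption 1.** For all $t$, $\ \mathbb E[\sigma_t\mid\mathcal F_{t-1}]\le\Lambda$.

The demands may otherwise be arbitrary, and in particular deterministic. For example, if $\mathbb E[\min\{d_t,U\}\mid\mathcal F_{t-1}]\ge\mu$ for all $t$, optional stopping shows that $\Lambda=2U/\mu$ is valid. Thus $\Lambda=O(L+1)$ when $U$ is comparable to $\mu(L+1)$, the usual scale of a base-stock level.

## 3 Our Algorithm

The algorithm follows a target that is a weighted average of gradient descent iterates. Below, $g^+$ and $g^-$ are the positive and negative parts of $g$, and $\Pi$ is the projection onto $[0,U]$.

> **Algorithm 1: Bridged Gradient Descent**
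>
> **Input:** parameters $G\ge\kappa\ge\max\{h,p\}$.
>
> **Initialization:** Set $e=0$ and $\varepsilon=1/(2U\sqrt{\kappa G})$. For $i=0,\dots,\lfloor\log_2\sqrt{G/\kappa}\rfloor$, set $\eta_i=2^iU/\sqrt{\kappa G}$, $y_{1,i}=0$, and probability weights $w_{1,i}\propto2^{-i}$.
>
> For $t=1,\dots,T$:
>
> **Step 1: Order.** Follow the target $y_t=\sum_iw_{t,i}y_{t,i}$. Observe whether $B_t=0$.
>
> **Step 2: Compute the signal.**
> - If $t\le e+L$ (bridge period), set $g_t=0$.
> - Otherwise, if $B_t>0$, set $g_t=h$.
> - Otherwise, set $g_t=-p$ and end the phase by setting $e=t$.
>
> **Step 3: Update the candidates.** Set $y_{t+1,i}=\Pi(y_{t,i}-\eta_ig_t)$.
>
> **Step 4: Update the weights.** With $\ell_t(y)=g_t^+y+g_t^-(U-y)$, set
> $$f_{t,i}=\ell_t(y_{t,i})+\kappa|y_{t+1,i}-y_{t,i}|,\qquad w_{t+1,i}\propto w_{t,i}\exp(-\varepsilon f_{t,i}).$$

**Algorithm overview.** Phase $k$ is the interval $(e_{k-1},e_k]$, where

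$$
e_0=0,\qquad e_k=\min\{t>e_{k-1}+L:\ B_t=0\}. \tag{4}
$$

One can picture an extra unit ordered at the start of a phase and sold after all other stock. It is in transit during the bridge, then costs $h$ in each round on the shelf, and finally saves $p$ when the shelf empties. The signal $g_t$ is the cost of this unit in round $t$.

**Choice of parameters.** At most $T/(L+1)$ phases are completed, so

$$
\min\Big\{\sum_tg_t^+,\ \sum_tg_t^-\Big\}\le\min\Big\{hT,\frac{pT}{L+1}\Big\}\le\frac{2pT}{H}. \tag{5}
$$

Given $\Lambda$, we take

$$
G=2pT/H,\qquad \kappa=5h(H+\Lambda). \tag{6}
$$

If this gives $\kappa>G$, the horizon is too short for learning. The algorithm then follows the constant target $0$ if $p\le h(L+1)$, and the constant target $U$ otherwise.

## 4 Regret Analysis

### 4.1 Known Sell-Out Time

**Linearization of the cost.** The first lemma holds for every demand sequence. Its proof is in Appendix A.1.

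**Lemma 1.** *Consider any two order sequences, with positions $x$ and $x^*$. Let $g_t$ be computed from the first as in Step 2. Then*

$$
C-C^*\le\sum_{t=1}^Tg_t(x_t-x_t^*)+4hH\,V(x-x^*).
$$

The position can exceed the target after the target falls. The next lemma, proved in Appendix A.2, charges this excess to the movement of the target.

**Lemma 2.** *Suppose the player follows targets $y_t\in[0,U]$. Then:*

*(i) $V(x)\le V(y)$.*

*(ii) For $1\le a\le b\le T$,*
$$
\sum_{t=a}^b(x_t-y_t)\le(x_a-y_a)(L+\sigma_{a+L})+\sum_{j=a+1}^b|y_j-y_{j-1}|(L+\sigma_{j+L}).
$$

*(iii) If Assumption 1 holds and each $y_t$ is $\mathcal F_{t-1}$-measurable, then $\mathbb E\sum_{t=1}^T(x_t-y_t)\le(L+\Lambda)\,\mathbb E V(y)$.*

The last lemma bounds the linearized regret together with the movement. It depends only on the *smaller* of the two signal totals, which is what allows the lead time to cancel. The proof is in Appendix A.3.

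**Lemma 3.** *Run Steps 3 and 4 with $G\ge\kappa$ on any finite sequence with $|g_t|\le\kappa$ and $\min\{\sum_t g_t^+,\sum_t g_t^-\}\le G$. For every $P\ge U$ and every sequence $z_t\in[0,U]$ with $V(z)\le P$, the targets satisfy*

$$
\sum_tg_t(y_t-z_t)+\kappa V(y)\le30\sqrt{\kappa GUP}.
$$

**Regret bounds.** We can now prove the main result.

**Theorem 4.** *Under Assumption 1, Algorithm 1 with the parameters (6) satisfies*

$$
\mathbb E\,\mathfrak R_T(P)\le102\,\Phi(P)\qquad\text{for every }P\ge U.
$$

*Proof.* Fix a comparator with $V(x^*)\le P$. Since $g_t\le h$ and $x_t\ge y_t$, Lemma 1 and Lemma 2(i) give

$$
C-C^*\le\sum_tg_t(y_t-x_t^*)+h\sum_t(x_t-y_t)+4hH\,(V(y)+P). \tag{7}
$$

If $\kappa\le G$, then Lemma 3 applies by (5), and on every sample path

$$
\mathfrak R_T(P)\le30\sqrt{\kappa GUP}+4hHP+\Big[h\sum_t(x_t-y_t)-(\kappa-4hH)V(y)\Big].
$$

The bracket has nonpositive expectation by Lemma 2(iii).

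Suppose first that $\kappa P\le GU$, which implies $\kappa\le G$. Then $4hHP\le\kappa P\le\sqrt{\kappa GUP}$, so $\mathbb E\,\mathfrak R_T(P)\le31\sqrt{\kappa GUP}$.

Now suppose that $\kappa P>GU$. By (2), any comparator sells at most $UT/(L+1)$ units. The constant target $0$ therefore costs at most $pUT/(L+1)$ more than the comparator. By induction in (2), the constant target $U$ sells at least as much as the comparator, so it costs at most $hUT$ more. By (5), the constant target specified after (6) is within $GU$ of every comparator. If $\kappa>G$, this is the policy that the algorithm plays. If $\kappa\le G$, the first case with $P=U$ shows that the algorithm is within $31U\sqrt{\kappa G}\le31GU$ of this policy in expectation.

In all cases $\mathbb E\,\mathfrak R_T(P)\le32\min\{\sqrt{\kappa GUP},GU\}$. Finally, $\kappa G=10hp(1+\Lambda/H)T$ and $32\sqrt{10}<102$. ∎

### 4.2 Unknown Sell-Out Time

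The excess $x_t-y_t$ is observable, so the player can detect when $\kappa$ is too small.

**Choice of parameters.** We run Algorithm 1 in epochs $j=0,1,\dots$, with

$$
\kappa_j=2^{j+3}hH,\qquad G_j=\max\{2pT/H,\ \kappa_j\}.
$$

Each epoch reinitializes the step sizes, candidates and weights, but not the phase marker $e$. Let $V_j$ be the movement of the target so far within epoch $j$, and let $X_j$ be the sum of $x_t-y_t$ so far within it. The epoch ends after the first round in which $hX_j>\kappa_j(V_j+U)/2$.

**Regret bounds.** This version needs no assumption on the demand.

**Theorem 5.** *For every demand sequence and every $P\ge U$, with $\bar\sigma=\max_t\sigma_t$,*

$$
\mathfrak R_T(P)=O\Big(\sqrt{hp\,(1+\bar\sigma/H)\,UPT}+h(H+\bar\sigma)P\Big).
$$

*Under Assumption 1, $\mathbb E\bar\sigma=O(\Lambda\log 2T)$. Both implied constants are absolute.*

*Proof.* The ending rule gives $hX_j\le\kappa_j(V_j+U)/2+hU$. We also have $4hH\le\kappa_j/2$ and $V(y)\le\sum_j(V_j+U)$. Hence (7) gives

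$$
C-C^*\le4hHP+\sum_j\Big[\sum_{t\in\text{epoch }j}g_t(y_t-x^*_t)+\kappa_jV_j+2\kappa_jU\Big].
$$

The restriction of $x^*$ to an epoch, started from zero, has path length at most $P$. By Lemma 3, the $j$th bracket is at most $30\sqrt{2\kappa_j\,pTUP/H}+32\kappa_jP$.

By Lemma 2(ii), $X_j\le(L+\bar\sigma)(V_j+U)$ at all times. An epoch with $\kappa_j\ge2h(L+\bar\sigma)$ therefore never ends, and every $\kappa_j$ used is at most $8h(H+\bar\sigma)$. Summing the geometric series proves the first claim.

For the second claim, Markov's inequality on consecutive blocks gives $\mathbb P(\sigma_t>k\lceil2\Lambda\rceil)\le2^{-k}$. A union bound over $t\le T$ completes the proof. ∎

### 4.3 Independent Demand with Changes

Let the demands be independent with $d_t\sim F_t$. Let $\lambda_F(z)$ be the long-run average expected net cost of base-stock level $z$ under i.i.d. demand from $F$. We measure dynamic regret against the best base-stock policy of each round by

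$$
\mathfrak D_T=\mathbb E\,C-\sum_{t=1}^T\inf_{z\in[0,U]}\lambda_{F_t}(z).
$$

When $F_t$ is constant, this is the regret of Agrawal and Jia (2022). Let $\mathcal W$ denote the 1-Wasserstein distance. The following is proved in Appendix B.

**Corollary 6.** *Under Assumption 1, let $\tilde F_1,\dots,\tilde F_T$ be any sequence of demand distributions that is constant on each of $S$ intervals. The algorithm of Theorem 4 satisfies*

$$
\mathfrak D_T\le102\,U\sqrt{hp\,(1+\Lambda/H)\,ST}+3h(H+\Lambda)US+2hH\sum_{t=1}^T\mathcal W(F_t,\tilde F_t).
$$

If demand has $S$ stationary segments, we take $\tilde F=F$ and obtain $\mathfrak D_T=O(\sqrt{ST})$ for fixed $h,p,L,U,\Lambda$.

If instead $\sum_t\mathcal W(F_t,F_{t+1})\le\Gamma\le T$, we hold $\tilde F$ constant on blocks of length $n=\min\{T,\lceil(T/\Gamma)^{2/3}\rceil\}$. This gives $\mathfrak D_T=O(T/\sqrt n+n\Gamma)=O(\sqrt T+\Gamma^{1/3}T^{2/3})$.

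The algorithm knows neither $S$ nor $\Gamma$. With Theorem 5 in place of Theorem 4, it need not know $\Lambda$ either. By Jensen's inequality, the bound then holds with $\Lambda\log 2T$ in place of $\Lambda$, up to an absolute constant.

## 5 Lower Bounds

Both results below apply to randomized players that observe the uncensored demand and may exceed position $U$. The proofs are in Appendix C.

**Theorem 7.** *Let $\Lambda\ge4H$, $T\ge2\Lambda$ and $P\ge2U$. There is a demand process satisfying Assumption 1 on which every player has $\mathbb E\,\mathfrak R_T(P)\ge\Phi(P)/400$.*

The process alternates between periods of high demand and periods of no demand. It is tuned so that no order is profitable in expectation, while a comparator chosen in hindsight profits from the fluctuations.

The rate $\sqrt{ST}$ is also necessary for independent demand, at every fixed lead time.

**Proposition 8.** *Let $h=p=1$ and let $S$ divide $T$. For every player there is an instance with $S$ i.i.d. segments and $\Lambda=3$ on which*

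$$
\mathfrak D_T\ge \frac{U\sqrt{ST}}{12(L+1)^2}.
$$

## 6 Conclusion

Censoring and a positive lead time do not change the rate at which a retailer can track the best base-stock level. The optimal dynamic regret is of order $\sqrt{ST}$, and gradient descent on suitably thinned stock-out signals attains it. For general demand, the minimax regret is $\Theta(\Phi(P))$ throughout the range of Theorem 7.

We have not determined the best dependence on $L$ for independent demand, or for sell-out times much shorter than $H$. Our bounds also do not give sublinear regret against the unrestricted optimal policy, whose position may have path length linear in $T$.

## References

- Agrawal, S. and Jia, R. Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management. *Operations Research*, 2022. arXiv:1905.04337.
- Amiri, N. H., Sinclair, S. R., and Udenio, M. Non-stationary inventory control with lead times. arXiv:2602.05799, 2026.
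- Chen, B., Jiang, J., Zhang, J., and Zhou, Z. Learning to order for inventory systems with lost sales and uncertain supplies. arXiv:2207.04550, 2022.
- Hihat, M., Gaïffas, S., Garrigos, G., and Bussy, S. Online inventory problems: Beyond the i.i.d. setting with online convex optimization. *NeurIPS*, 2023.
- Huh, W. T., Janakiraman, G., Muckstadt, J. A., and Rusmevichientong, P. An adaptive algorithm for finding the optimal base-stock policy in lost sales inventory systems with censored demand. *Mathematics of Operations Research*, 2009.
- Huh, W. T. and Rusmevichientong, P. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research*, 2009.
- Ichikawa, K., Takemura, K., and Matsuoka, T. Online inventory optimization in non-stationary environment. *ICLR*, 2026.
- Janakiraman, G. and Roundy, R. O. Lost-sales problems with stochastic lead times: Convexity results for base-stock policies. *Operations Research*, 2004.
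- Lyu, C., Zhang, H., and Xin, L. UCB-type learning algorithms with Kaplan–Meier estimator for lost-sales inventory models with lead times. *Operations Research*, 2024.
- Pike-Burke, C., Agrawal, S., Szepesvári, C., and Grünewälder, S. Bandits with delayed, aggregated anonymous feedback. *ICML*, 2018.
- Zhang, H., Chao, X., and Shi, C. Closing the gap: A learning algorithm for lost-sales inventory systems with lead times. *Management Science*, 2020.
- Zhang, L., Lu, S., and Zhou, Z.-H. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- Zhao, P., Yan, Y.-H., Wang, Y.-X., and Zhou, Z.-H. Non-stationary online learning with memory and non-stochastic control. *JMLR*, 2023.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Results for General Demand

### A.1 Proof of Lemma 1

Put $\delta_t=x_t-x_t^*$ and $\Delta_t=Y_t^*-Y_t$. Since $\delta_0=0$, we have $\|\delta\|_\infty\le V(\delta)$. By (3),

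$$
C-C^*=\underbrace{h\sum_{t=1}^T\delta_{t-L}}_{\text{Term I}}+\underbrace{h\sum_{t=T-L}^T\Delta_t+p\Delta_T}_{\text{Term II}}.
$$

Let $M$ be the number of phases completed by round $T$, and set $e_{M+1}=T+1$. For $1\le k\le M$, let $\underline\delta_k$ and $\overline\delta_k$ be the minimum and maximum of $\delta_t$ over phase $k$.

**Bounding Term I.** The quantity $h-g_t$ equals $h$ in a bridge round, $h+p$ in a round that ends a phase, and zero otherwise. It is therefore nonnegative. It sums to $hL+h+p=hH$ over a completed phase, and to at most $hL$ over the unfinished phase. Hence

$$
\text{Term I}\le h\sum_{t=1}^T\delta_t+hL\|\delta\|_\infty\le\sum_{t=1}^Tg_t\delta_t+hH\sum_{k=1}^M\overline\delta_k+2hL\|\delta\|_\infty .
$$

**Bounding Term II.** If $B_t>0$, then $s_t=d_t\ge s_t^*$. If $B_t=0$, then (2) gives $0\le B_t^*-B_t=-\delta_{t-L}+\Delta_{t-L-1}-\Delta_t$. Thus

$$
\Delta_t\le\begin{cases}\Delta_{t-1}&\text{if }B_t>0,\\ \Delta_{t-L-1}-\delta_{t-L}&\text{if }B_t=0.\end{cases} \tag{8}
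$$

We claim that, for $0\le k\le M$,

$$
\Delta_t\le-\sum_{j=1}^k\underline\delta_j\qquad\text{whenever }e_k\le t<e_{k+1}. \tag{9}
$$

Let $k=0$. Nothing arrives in either system in the first $L$ rounds, so $\Delta_t=0$ for $t\le L$. For $L<t<e_1$ we have $B_t>0$, so (8) gives $\Delta_t\le0$.

Now let $k\ge1$ and $e_k\le t<e_{k+1}$. Let $u\le t$ be the last round with $B_u=0$. By (4), $e_k\le u\le e_k+L$. Since $e_k\ge e_{k-1}+L+1$, it follows that

$$
u-L\in(e_{k-1},e_k]\qquad\text{and}\qquad u-L-1\in[e_{k-1},e_k).
$$

By (8) and the induction hypothesis,

$$
\Delta_t\le\Delta_u\le\Delta_{u-L-1}-\delta_{u-L}\le-\sum_{j=1}^{k-1}\underline\delta_j-\underline\delta_k .
$$

This proves (9).

Inequality (9) applies to $t=T$ with $k=M$. If $M\ge1$, each $t\in[T-L,T)$ is at least $e_{M-1}$, so $\Delta_t\le-\sum_{j\le M}\underline\delta_j+\|\delta\|_\infty$. The same bound holds if $M=0$, since then $\Delta_t\le0$ for all $t\le T$. Therefore

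$$
\text{Term II}\le-hH\sum_{k=1}^M\underline\delta_k+hL\|\delta\|_\infty .
$$

**Combining both terms.** The phases are disjoint, so $\sum_k(\overline\delta_k-\underline\delta_k)\le V(\delta)$. Hence

$$
C-C^*\le\sum_tg_t\delta_t+(hH+3hL)V(\delta),
$$

and the lemma follows from $L\le H$. ∎

### A.2 Proof of Lemma 2

**Statement (i).** Put $r_t=x_t-y_t\ge0$. We show that

$$
|x_t-x_{t-1}|+r_t-r_{t-1}\le|y_t-y_{t-1}|.
$$

If $x_t\le x_{t-1}$, the left side equals $y_{t-1}-y_t$. Otherwise $x_t=y_t$, and the left side equals $y_t-y_{t-1}-2r_{t-1}$. Summing over $t$ gives $V(x)+r_T\le V(y)$.

**Statement (ii).** No order is placed in a round with $r_t>0$. Fix such a round $t\in[a,b]$. Let $u$ be the last round in $[a,t)$ with $r_u=0$, or let $u=a$ if there is none. No orders are placed in $(u,t]$, so $x_t\le x_u$ and

$$
r_t\le r_u+\sum_{j=u+1}^t|y_j-y_{j-1}|.
$$

The term $r_u$ is nonzero only if $u=a$ and no order is placed in round $a$. So every nonzero term on the right is indexed by a round $j$ such that no order is placed in $[j,t]$.

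For such a $j$, all of the position $x_j\le U$ has arrived by round $j+L$. If $t\ge j+L+\sigma_{j+L}$, all of it has been sold before round $t$. Then $x_t=0$, which contradicts $r_t>0$. Hence the term indexed by $j$ occurs for at most $L+\sigma_{j+L}$ values of $t$. Summing over $t$ proves the statement.

**Statement (iii).** Apply (ii) with $a=1$ and $b=T$, noting that $x_1=y_1$. Each $|y_j-y_{j-1}|$ is $\mathcal F_{j-1}$-measurable, and $\mathbb E[\sigma_{j+L}\mid\mathcal F_{j-1}]\le\Lambda$ by the tower rule. ∎

### A.3 Proof of Lemma 3

Put $R=U\sqrt{\kappa G}$, so that $R\le UG$, $1/\varepsilon=2R$ and $\varepsilon\kappa U=\frac12\sqrt{\kappa/G}\le\frac12$. On $[0,U]$ the function $\ell_t$ is affine and nonnegative, and $\ell_t(y)-\ell_t(z)=g_t(y-z)$. Define

$$
A_i=\sum_tf_{t,i},\qquad A=\sum_t\sum_iw_{t,i}f_{t,i}.
$$

**A single candidate.** Candidate $i$ moves up by at most $\eta_i\sum_tg_t^-$ in total, and down by at most $\eta_i\sum_tg_t^+$. Its total upward and downward movements differ by at most $U\le\eta_iG$. Hence

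$$
\sum_t|y_{t+1,i}-y_{t,i}|\le3\eta_iG. \tag{10}
$$

The optimality condition of the projection gives

$$
2\eta_ig_t(y_{t+1,i}-z_t)\le(y_{t,i}-z_t)^2-(y_{t+1,i}-z_t)^2.
$$

We sum over $t$, using $y_{1,i}=z_0=0$ and $(y-z_t)^2-(y-z_{t-1})^2\le2U|z_t-z_{t-1}|$ for $y\in[0,U]$. This yields $\sum_tg_t(y_{t+1,i}-z_t)\le UP/\eta_i$. Together with $|g_t|\le\kappa$ and (10),

$$
A_i\le\sum_t\ell_t(z_t)+\frac{UP}{\eta_i}+6\kappa\eta_iG=\sum_t\ell_t(z_t)+R\Big(2^{-i}\frac PU+6\cdot2^i\Big). \tag{11}
$$

**The weights.** We have $0\le f_{t,i}\le2\kappa U$ and $w_{1,i}\ge2^{-i-1}$. The inequality $\exp(-u)\le1-u+u^2/2$ for $u\ge0$ gives

$$
\ln w_{1,i}-\varepsilon A_i\le\sum_t\ln\sum_jw_{t,j}\exp(-\varepsilon f_{t,j})\le-\varepsilon A+\varepsilon^2\kappa UA .
$$

Therefore

$$
A\le A_i+2(i+1)R+\varepsilon\kappa UA. \tag{12}
$$

One of the constant sequences $0$ and $U$ has total loss at most $UG$, and both have path length at most $U$. Using that sequence in (11) and (12) with $i=0$ shows that $A\le2(UG+9R)\le20UG$.

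**The combined target.** Since $w_{t+1,i}\ge w_{t,i}(1-\varepsilon f_{t,i})$, the total variation distance between $w_t$ and $w_{t+1}$ is at most $\varepsilon\sum_iw_{t,i}f_{t,i}$. Hence

$$
|y_{t+1}-y_t|\le\sum_iw_{t,i}|y_{t+1,i}-y_{t,i}|+U\varepsilon\sum_iw_{t,i}f_{t,i}.
$$

As $y_1=0$, we obtain

$$
\sum_t\ell_t(y_t)+\kappa V(y)\le(1+\varepsilon\kappa U)A. \tag{13}
$$

Let $\rho=\sqrt{P/U}\ge1$. The claimed bound is $30\rho R$.

If $\rho>\sqrt{G/\kappa}$, the right side of (13) is at most $30UG\le30\rho R$. The lemma then follows because $\ell_t(z_t)\ge0$.

Otherwise $i=\lfloor\log_2\rho\rfloor$ indexes a candidate. Combining (11)–(13) with $2\varepsilon\kappa UA\le20R$ and $i+1\le2^i\le\rho$ gives

$$
\sum_tg_t(y_t-z_t)+\kappa V(y)\le R\,(2\rho+6\rho+2\rho+20)\le30\rho R. \qquad∎
$$

## Appendix B: Results for Independent Demand

We prove Corollary 6. If positions are at most $U$, then (2) gives $0\le Y_T-Y_t\le U$ for $T-L\le t\le T$. By (3),

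$$
\Big|C-\Big(h\sum_{t=1}^Tx_t-hH\,Y_T\Big)\Big|\le hLU. \tag{14}
$$

**A stationary segment.** Fix a level $z\in[0,U]$ and a distribution $F$. Let $a_n=\mathbb EY_n$ under this base-stock policy, started empty, with i.i.d. demand from $F$.

Let $Y'$ be the cumulative sales of a second such system, started empty and run on $d_{m+1},d_{m+2},\dots$. Then $Y_{m+t}\le Y_m+z+Y_t'$ for all $t\ge0$. For $t\le L$ this follows from $Y_{m+L+1}\le Y_m+z$, and for $t>L$ it follows by induction in (2).

The sequence $a_n+z$ is therefore subadditive. By Fekete's lemma, $a_n/n$ converges to a limit $\alpha_F(z)$. Together with (14), this gives

$$
a_n\ge n\alpha_F(z)-U,\qquad\lambda_F(z)=hz-hH\alpha_F(z). \tag{15}
$$

By (2), $Y_n$ is 1-Lipschitz in each demand. Coupling the demands round by round gives $|\alpha_F(z)-\alpha_{F'}(z)|\le\mathcal W(F,F')$.

**The comparator.** Choose any level for each of the $S$ intervals, and let the comparator follow the resulting targets $z_t$. Lemma 2 gives

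$$
V(x^*)\le SU,\qquad \mathbb E\sum_t(x_t^*-z_t)\le(L+\Lambda)SU.
$$

Consider an interval $(m,m+n]$ with level $z$ and reference distribution $\tilde F$. On this interval $x_t^*\ge z$. Induction in (2) gives $Y^*_{m+t}-Y_m^*\ge Y_t'$ for $0\le t\le n$, where $Y'$ is the level-$z$ system started empty on the demands of the interval. By coupling and (15),

$$
\mathbb E[Y^*_{m+n}-Y^*_m]\ge n\alpha_{\tilde F}(z)-U-\sum_{t=m+1}^{m+n}\mathcal W(F_t,\tilde F).
$$

Summing over intervals and substituting into (14),

$$
\mathbb EC^*\le\sum_t\lambda_{\tilde F_t}(z_t)+3h(H+\Lambda)US+hH\sum_t\mathcal W(F_t,\tilde F_t).
$$

Theorem 4 gives $\mathbb EC\le\mathbb EC^*+102\,\Phi(SU)$. We now take the infimum over the levels and use $\inf_z\lambda_{\tilde F_t}(z)\le\inf_z\lambda_{F_t}(z)+hH\,\mathcal W(F_t,\tilde F_t)$. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Theorem 7

**The demand process.** Let $m=\lfloor\Lambda/2\rfloor$ and $T_0=T-m$. Since $\Lambda\ge4H$, we have

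$$
m\ge\Lambda/4\ge H\ge1+p/h\qquad\text{and}\qquad m\ge(H+\Lambda)/5.
$$

Let $(Z_t)_{t\ge0}$ be a Markov chain on $\{0,1\}$ with $Z_0=1$. It moves from $0$ to $1$ with probability $1/m$, and from $1$ to $0$ with probability $\beta\in[0,1-1/m]$. As $\beta$ ranges over this interval, $\mathbb P(Z_{L+1}=0)$ varies continuously from $0$ to $1-1/m$. We choose $\beta$ so that this probability equals $p/(hm)$.

Set $d_t=UZ_t$ for $t\le T_0$, and $d_t=0$ for $T_0<t\le T$. From either state, the next state is $1$ with probability at least $1/m$. Hence $\mathbb E[\sigma_t\mid\mathcal F_{t-1}]\le2m\le\Lambda$, and Assumption 1 holds.

**The cost of the player.** Let $W_t$ be the number of consecutive zeros of $Z$ starting at round $t+L$. Given $Z_{t+L}=0$, it is geometric on $\{1,2,\dots\}$ with mean $m$. The second eigenvalue $1-\beta-1/m$ of the chain is nonnegative, so $\mathbb P(Z_{t+L}=0\mid Z_{t-1})$ is smallest when $Z_{t-1}=1$. For $t\le T_0$ it follows that

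$$
\mathbb E[hW_t-p\mid\mathcal F_{t-1}]\ge0,\qquad\text{with equality if }Z_{t-1}=1. \tag{16}
$$

The net cost is a sum over units. A unit pays $h$ for each round that it ends on the shelf, and earns $p$ if sold. Consider a unit ordered in round $t$.

- If $t+L>T_0$, it is never sold and its cost is nonnegative.
- If $t+L+W_t\le T_0$, its cost is at least $hW_t-p$.
- Otherwise it arrives by round $T_0$ and is never sold. Its cost is $h(T_0-t-L+1+m)$, which exceeds $h\,\mathbb E[W_t\mid\mathcal F_{T_0}]$.

In the last two cases the cost is at least $\mathbb E[hW_t-p\mid\mathcal F_{T_0}]$. The order $q_t$ depends only on $\mathcal F_{t-1}$ and independent randomness. By (16), every player has $\mathbb EC\ge0$.

**The cost of the comparator.** Divide time into cycles. The first starts in round $1$, a cycle starting in round $t$ ends in round $t+L+W_t$, and the next starts one round later. Each cycle ends in state $1$, so the cycles are i.i.d. By (16), their mean length is $H$.

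Ordering $U$ units at the start of a cycle that ends by $T_0$ has net cost $U\xi$, where

$$
\xi=hW-p=h\,(\text{length of the cycle}-H).
$$

A geometric variable with mean $m$ has second moment $2m^2-m$ and fourth moment at most $24m^4$. Using $p\le h(m-1)$, we get

$$
\mathbb E\xi=0,\qquad v:=\mathbb E\xi^2=hp(2m-1)-p^2\ge hpm,\qquad\mathbb E\xi^4\le25\,p\,(hm)^3.
$$

Let $\Sigma$ be a sum of $n$ independent copies of $\xi$. Then $\mathbb E\Sigma^4\le n^2v^2\,(3+25hm/(np))$, and Hölder's inequality gives

$$
\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge\frac{\min\{\sqrt{nhpm},\ np\}}{\sqrt{28}}. \tag{17}
$$

Set

$$
N=\lfloor T/(4H)\rfloor,\qquad S=\min\{N,\lfloor P/U\rfloor-1\},\qquad n=\lfloor N/S\rfloor.
$$

Group the first $Sn$ cycles into $S$ blocks of $n$ cycles, with sums $\Sigma_1,\dots,\Sigma_S$. The comparator follows target $U$ in each block that has a negative sum and ends by $T_0$. It follows target $0$ elsewhere. Its position changes only at block boundaries, so its path length is at most $(S+1)U\le P$.

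A block with a negative sum has length less than $nH$. By Markov's inequality, the blocks before block $j$ have total length at most $2(j-1)nH$ with probability at least $1/2$. This event is independent of $\Sigma_j$. If it occurs and $\Sigma_j<0$, then block $j$ ends by $2NH\le T/2\le T_0$. Since $\mathbb E\Sigma^-=\mathbb E|\Sigma|/2$ and $n\ge N/(2S)$, inequality (17) gives

$$
-\mathbb EC^*\ge\frac{US}{4}\,\mathbb E|\Sigma|\ge\frac U{22}\min\Big\{\sqrt{SNhpm/2},\ \frac{Np}2\Big\}.
$$

If $S=N$, the minimum equals $Np/2$, because $hm\ge p$. Otherwise $S\ge P/(3U)$. Substituting $N\ge T/(8H)$ and $m\ge(H+\Lambda)/5$ gives $-\mathbb EC^*\ge\Phi(P)/352$ in both cases. Together with $\mathbb EC\ge0$, this proves the theorem. ∎

### C.2 Proof of Proposition 8

Let $n=T/S$ and $\gamma=1/(6(L+1)\sqrt n)$. For each segment of length $n$, draw an independent uniform sign $\zeta$. Within the segment, demand equals $U$ with probability $\theta=1/2+\zeta\gamma$ and is zero otherwise. Since $\theta\ge1/3$, Assumption 1 holds with $\Lambda=3$ for every choice of signs.

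Let $I_t$ be the smaller of $U$ and the stock on hand before demand in round $t$. Given the signs and the past, the expected net cost of the round is at least $-2\zeta\gamma I_t$.

The Kullback–Leibler divergence between the two demand distributions is at most $16\gamma^2$. By Pinsker's inequality, the laws of the player's history under the two values of the current sign are within $3\gamma\sqrt n$ in total variation. Hence $\mathbb E[\zeta I_t]\le\frac32U\gamma\sqrt n$, and

$$
\mathbb EC\ge-3U\gamma^2\sqrt n\,T.
$$

When $\zeta=-1$, level $0$ has net cost zero. When $\zeta=1$, level $U$ runs in i.i.d. cycles of mean length $L+1/\theta$ and mean net cost $-2\gamma U/\theta$. Its average net cost is therefore at most $-2\gamma U/(L+1)$. Averaging over the signs,

$$
\mathbb E\,\mathfrak D_T\ge UT\Big(\frac\gamma{L+1}-3\gamma^2\sqrt n\Big)=\frac{U\sqrt{ST}}{12(L+1)^2}.
$$

Some choice of signs attains at least this value. ∎
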